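# On continuous error bounds and the weak slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous function on a complete metric absolute neighborhood retract, we prove that a lower bound for the weak slope on an open set is equivalent to a pointwise first-order condition, with no uniformity in the point. In particular, the weak slope of a Fréchet differentiable function on a Banach space is the lower semicontinuous envelope of the norm of its derivative. We then consider, on a Banach space, the sum of a proper lower semicontinuous convex function and a continuous function with a convex first-order model at each point. For such a sum, the Dini derivative condition of Wu and Ye yields a retraction onto the solution set which is continuous in the graph metric and realizes the error bound with any larger constant. We deduce a minimax principle for these functions, as well as continuous right inverses for Fréchet differentiable maps with uniformly surjective derivatives. Continuity of derivatives is never assumed. The retraction theorem and the minimax principle fail for Lipschitz Gâteaux differentiable functions on a Hilbert space.

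**Key words.** error bound – lower Dini derivative – weak slope – deformation – mountain pass theorem

## 1. Introduction

Let $X$ be a Banach space and $f:X\to(-\infty,+\infty]$ a proper lower semicontinuous (l.s.c.) function. Write $[f\le c]$ and $[f<c]$ for its sublevel sets, $S:=[f\le0]$, $a_+:=\max\{a,0\}$ and

$$f^-(x;h):=\liminf_{t\to0^+}\frac{f(x+th)-f(x)}{t}.$$

Extending a result of Ng and Zheng [16], Wu and Ye [20, Theorem 4] proved that if each $x\in f^{-1}(0,\epsilon)$ admits a unit vector $h$ with $f^-(x;h)\le-\mu^{-1}$, then

$$d(x,S)\le\mu f(x)_+\quad\forall x\in[f<\epsilon].$$

The nearby solution is supplied by a variational principle, for one $x$ at a time. We ask when it can be chosen continuously. Say that $f$ has a *continuous error bound* with constant $\lambda$ if there is a continuous map $R:[f<\epsilon]\to S$ with $\|R(x)-x\|\le\lambda f(x)_+$. Here $[f<\epsilon]$ carries the *graph metric* $\|x-y\|+|f(x)-f(y)|$, which gives the usual topology when $f$ is continuous.

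This stronger property is the one needed to follow solutions along a parameter and to prove minimax theorems. It does not follow from the Dini condition alone, as $f(x)=1-|x|$ shows. The classical constructions use a descent direction which remains valid on a neighborhood. They therefore assume some continuity of the derivative [1,10,18] or use the Clarke subdifferential [3]. The theory of the weak slope [5,6,13,14] takes a continuous local descent as its hypothesis. By contrast, the criteria for ordinary error bounds [2,16,20] are pointwise.

We show that continuous descent has a pointwise criterion too. Our main result, Theorem 1, concerns continuous functions on complete metric absolute neighborhood retracts. It says that lower bounds for the weak slope on an open set are unchanged if first-order errors are allowed in its definition. Continuous error bounds follow in Section 3, and a formula for the weak slope in Section 4. In Section 5 we prove that for l.s.c. functions with convex first-order models, the condition of Wu and Ye already gives a continuous error bound with any constant $\lambda>\mu$.

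## 2. Descent for continuous functions on metric spaces

In this section $(Z,d)$ is a complete metric space, $\Omega\subseteq Z$ is open, $f:\Omega\to\mathbb R$ is continuous and $\mu>0$. We put $L:=\mu+1$ and $r(z):=d(z,Z\setminus\Omega)$, the distance to the empty set being $+\infty$. All balls $B(z,\delta)$ are closed.

The *weak slope* $|df|(z)$, introduced in [6] (see also [13,14]), is the supremum of the numbers $\sigma\ge0$ for which there exist $\delta>0$ and a continuous map $H:B(z,\delta)\times[0,\delta]\to\Omega$ with

$$d(H(y,t),y)\le t,\qquad f(H(y,t))\le f(y)-\sigma t. \tag{1}$$

It is an l.s.c. function of $z$. To relax (1), define the *defect* of a move from $y$ to $w$ in time $t\ge0$ by

$$e(y,w,t):=\max\{d(y,w)-\mu t,\ f(w)-f(y)+t\}.$$

The defect is continuous, is $L$-Lipschitz in $t$, and satisfies

$$e(y,w,t+t')\le e(y,v,t)+e(v,w,t'). \tag{2}$$

We call $z\in\Omega$ a *$\mu$-descent point* of $f$ if for every $\theta>0$ there exist $\delta\in(0,r(z))$ and a continuous map $H:B(z,\delta)\times[0,\delta]\to\Omega$ such that

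$$H(y,0)=y,\qquad e(y,H(y,t),t)\le\theta\,[d(y,z)+t]. \tag{3}$$

For instance, if $f$ is Fréchet differentiable at a point $z$ of a Banach space and $\|f'(z)\|\ge\mu^{-1}$, then (3) holds with a translation $H(y,t)=y+th$. Note that (3) allows $f$ to increase when $t$ is small compared with $d(y,z)$. This prevents the usual gluing by a partition of unity. We use instead a bisection argument, in the spirit of Goursat's proof of Cauchy's theorem [11], together with an induction on dimension.

Let $K$ be a nonempty compact polyhedron, $\gamma:K\to\Omega$ a continuous map and $T>0$. The pair $(\gamma,T)$ is *admissible* if $B(\gamma(s),2LT)\subseteq\Omega$ for all $s\in K$. Its *dimension* is that of $K$. A *motion* of $(\gamma,T)$ is a continuous map $D:K\times[0,T]\to\Omega$ with $D(\cdot,0)=\gamma$, and its defect is $\max_{s,t}e(\gamma(s),D(s,t),t)$. Put

$$m(\gamma,T):=T^{-1}\inf\{\text{defect of }D:\ D\text{ is a motion of }(\gamma,T)\}.$$

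The stationary motion shows that $0\le m(\gamma,T)\le1$.

We also need a standard retraction. For a simplex $\Delta$ and $T>0$ let

$$Q(\Delta,T):=(\Delta\times\{0\})\cup(\partial\Delta\times[0,T]),$$

where $\partial\Delta=\emptyset$ if $\Delta$ is a point. This is a compact polyhedron of the same dimension as $\Delta$. For each $\kappa>0$ there is a retraction $\pi=(\pi_1,\pi_2)$ of $\Delta\times[0,T]$ onto $Q(\Delta,T)$ with

$$\pi_2(s,t)\le t,\qquad|\pi_1(s,t)-s|\le\kappa. \tag{4}$$

Indeed, one projects radially from a point sufficiently high above the barycenter of $\Delta$.

**Lemma 1.** *Let $k\ge0$ and suppose that $m$ vanishes on all admissible pairs of dimension less than $k$. Let $(\gamma,T)$ be an admissible pair of dimension at most $k$ with $m(\gamma,T)>\beta>0$. Then there exist a point $z$ in the image of $\gamma$ and an admissible pair $(c,T/2)$ of dimension at most $k$ such that $c$ takes its values in $B(z,LT)$ and $m(c,T/2)>\beta$.*

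*Proof.* Let $K$ be the domain of $\gamma$ and put $\rho:=T/2$. If $c$ takes its values in $B(z,LT)$ with $z\in\gamma(K)$, then $(c,\rho)$ is admissible. Suppose, contrary to the assertion, that $m(c,\rho)\le\beta$ for all such pairs of dimension at most $k$. Choose $\theta>0$ with $\beta+3\theta<m(\gamma,T)$. In particular, $\beta+3\theta<1$.

We claim that if $\eta:K\to\Omega$ is continuous and $d(\eta(s),\gamma(s))\le L\rho$ for all $s$, then $(\eta,\rho)$ has a motion with defect at most $(\beta+3\theta)\rho$.

Triangulate $K$ so finely that $e(\eta(s),\eta(s'),0)\le\theta\rho$ whenever $s$ and $s'$ lie in a common simplex. The pair $(\eta,\rho)$ is admissible. By hypothesis, its restriction to the $(k-1)$-skeleton has a motion $D'$ with defect at most $\theta\rho$. (For $k=0$ this skeleton is empty.)

Let $\Delta$ be a $k$-simplex and $Q:=Q(\Delta,\rho)$. Define $c:Q\to\Omega$ by $c(s,0)=\eta(s)$ for $s\in\Delta$ and $c(s,t)=D'(s,t)$ for $s\in\partial\Delta$. By (2),

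$$e(\eta(s),c(s',t'),t')\le2\theta\rho\quad\forall s\in\Delta,\ (s',t')\in Q. \tag{5}$$

Hence $c(Q)\subseteq B(\eta(s),L\rho)\subseteq B(\gamma(s),LT)$ for any $s\in\Delta$. By our supposition, $(c,\rho)$ has a motion $E$ with defect at most $(\beta+\theta)\rho$. With $\pi$ as in (4), set

$$D(s,t):=E\big(\pi(s,t),\,t-\pi_2(s,t)\big),\qquad(s,t)\in\Delta\times[0,\rho].$$

Then $D=c$ on $Q$, and (2) and (5) give

$$e(\eta(s),D(s,t),t)\le2\theta\rho+(\beta+\theta)\rho.$$

The maps so obtained on the $k$-simplices agree with $D'$ on their boundaries. Together with $D'$ they form the required motion, and the claim is proved.

Apply the claim to $\gamma$ to obtain a motion $D_0$. Since $\beta+3\theta<1$, we have $d(D_0(s,\rho),\gamma(s))\le L\rho$. So the claim also applies to $D_0(\cdot,\rho)$ and gives a motion $D_1$. By (2), $D_0$ followed by $D_1$ is a motion of $(\gamma,T)$ with defect at most $(\beta+3\theta)T$. This contradicts the choice of $\theta$. □

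**Proposition 1.** *If every point of $\Omega$ is a $\mu$-descent point of $f$, then $m(\gamma,T)=0$ for every admissible pair $(\gamma,T)$.*

*Proof.* Otherwise choose an admissible pair $(\gamma_0,T_0)$ of least dimension with $m(\gamma_0,T_0)>0$, and fix $0<\beta<m(\gamma_0,T_0)$. Put $T_n:=2^{-n}T_0$. Repeated use of Lemma 1 gives admissible pairs $(\gamma_n,T_n)$ with $m(\gamma_n,T_n)>\beta$, and points $z_n$ in the image of $\gamma_n$, such that $\gamma_{n+1}$ takes its values in $B(z_n,LT_n)$.

Since $d(z_{n+1},z_n)\le LT_n$, the sequence $(z_n)$ converges to a point $z$ with $d(z,z_n)\le2LT_n$. By the admissibility of $(\gamma_0,T_0)$ we have $z\in\Omega$. For $n\ge1$ the image of $\gamma_n$ lies in $B(z,3LT_{n-1})=B(z,6LT_n)$.

Take $H$ as in (3) at $z$, with $\theta:=\beta/(6L+1)$. For large $n$, the map $(s,t)\mapsto H(\gamma_n(s),t)$ is a motion of $(\gamma_n,T_n)$ with defect at most $\theta(6L+1)T_n=\beta T_n$. This is a contradiction. □

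Proposition 1 holds in every complete metric space. To move all points of $\Omega$ simultaneously, we assume that $Z$ is an absolute neighborhood retract (ANR). We use the following standard facts [12, Chapters II–IV].

- Convex subsets of normed spaces, open subsets of ANRs and finite products of ANRs are ANRs.
- If $\mathcal V$ is an open cover of an ANR $Y$, then there exist a simplicial complex $K$, possibly infinite and carrying the weak topology, and continuous maps $a:Y\to K$, $b:K\to Y$ such that, for each $y\in Y$, the points $y$ and $b(a(y))$ lie in a common member of $\mathcal V$.

**Theorem 1.** *Let $Z$ be a complete metric ANR, $\Omega\subseteq Z$ an open set, $f:\Omega\to\mathbb R$ a continuous function and $\mu>0$. Then the following are equivalent:*

(*i*) *Every point of $\Omega$ is a $\mu$-descent point of $f$.*

(*ii*) *$m(\gamma,T)=0$ for every admissible pair $(\gamma,T)$.*

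(*iii*) *For each $\theta\in(0,1)$ there is a continuous map $H$ from $A:=\{(y,t):y\in\Omega,\ 0\le5Lt<r(y)\}$ to $\Omega$ such that*

$$d(H(y,t),y)\le(\mu+\theta)t,\qquad f(H(y,t))\le f(y)-(1-\theta)t. \tag{6}$$

(*iv*) *$|df|(z)\ge\mu^{-1}$ for each $z\in\Omega$.*

*Proof.* $(i)\Rightarrow(ii)$ is Proposition 1.

$(ii)\Rightarrow(iii)$: The set $Y:=\{(y,t)\in A:t>0\}$ is open in $Z\times\mathbb R$, so it is an ANR. Choose an open cover of $Y$ such that any two points $(y,t)$ and $(y',t')$ of one member satisfy

$$t'\le2t,\qquad e(y,y',0)+L|t-t'|\le\theta t/3. \tag{7}$$

Take $K$, $a$ and $b=(\eta,\tau)$ for this cover. We shall construct a continuous map $D:K\times[0,1]\to\Omega$ with

$$D(s,0)=\eta(s),\qquad e(\eta(s),D(s,u),u\tau(s))<\theta\tau(s)/3. \tag{8}$$

A map on $K\times[0,1]$ is continuous if it is continuous over each simplex, so we may proceed by induction over the skeleta. To extend $D$ from the boundary of a simplex, subdivide that simplex into finitely many simplices on each of which $\max\tau\le2\min\tau$. Treat those not contained in the boundary in order of dimension. It thus suffices to extend to $\Delta\times[0,1]$ a continuous map $c$ which satisfies (8) on $Q:=Q(\Delta,1)$, where $\Delta$ is a simplex with $T:=\max_\Delta\tau\le2\min_\Delta\tau$.

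For $(s,u)\in Q$ we have $d(c(s,u),\eta(s))\le L\tau(s)$, and hence

$$B(c(s,u),2LT)\subseteq B(\eta(s),5L\tau(s))\subseteq\Omega.$$

So $(c,T)$ is admissible. The function

$$\psi(s,s',u'):=e(\eta(s),c(s',u'),u'\tau(s))-\theta\tau(s)/3$$

is continuous on the compact set $\Delta\times Q$ and negative where $s=s'$. Hence there is $\kappa>0$ such that $\psi<-\kappa$ whenever $|s-s'|\le\kappa$. By (*ii*), the pair $(c,T)$ has a motion $E$ with defect at most $\kappa$. Take $\pi:\Delta\times[0,1]\to Q$ as in (4) and put

$$D(s,u):=E\big(\pi(s,u),\,[u-\pi_2(s,u)]\tau(s)\big).$$

This map extends $c$, and by (2),

$$e(\eta(s),D(s,u),u\tau(s))\le\psi(s,\pi(s,u))+\theta\tau(s)/3+\kappa<\theta\tau(s)/3.$$

The construction of $D$ is complete.

Now define $H(y,t):=D(a(y,t),1)$ on $Y$. With $s=a(y,t)$, relations (2), (7) and (8) give

$$e(y,H(y,t),t)\le e(y,\eta(s),0)+L|t-\tau(s)|+\theta\tau(s)/3\le\theta t,$$

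which is (6). By the first inequality in (6), setting $H(y,0):=y$ extends $H$ continuously to $A$.

$(iii)\Rightarrow(iv)$: Near any point of $\Omega$, the map $H(y,t/(\mu+\theta))$ satisfies (1) with $\sigma=(1-\theta)/(\mu+\theta)$. Let $\theta\to0$.

$(iv)\Rightarrow(i)$: If $H$ satisfies (1) with $\sigma<\mu^{-1}$, then $e(y,H(y,\mu t),t)\le(1-\sigma\mu)t$. Here $\sigma$ can be taken arbitrarily close to $\mu^{-1}$. □

## 3. Continuous error bounds on metric spaces

The hypothesis of [20, Theorem 3] assigns to each $z$ with $0<f(z)<\epsilon$ a point $w\ne z$ with $f(w)\ge0$ and $d(w,z)\le\lambda[f(z)-f(w)]$. Theorem 1 allows us to choose $w$ continuously. The remaining step is an iteration of a familiar kind (compare [4,5]), which we include for completeness.

**Lemma 2.** *Let $W$ be a metric space, $f:W\to[0,+\infty)$ a continuous function, $W_+:=\{z:f(z)>0\}$ and $\lambda>0$. Write $w\preceq z$ if $d(w,z)\le\lambda[f(z)-f(w)]$, and suppose that each set $\{w:w\preceq z\}$ is complete. Let $G:W_+\times[0,1]\to W_+$ be continuous with*

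$$G(z,0)=z,\qquad G(z,u)\preceq z,\qquad f(G(z,1))<f(z).$$

*Then there is a continuous map $\Phi:W\times[0,1]\to W$ with*

$$\Phi(z,0)=z,\qquad\Phi(z,u)\preceq z,\qquad f(\Phi(z,1))=0.$$

*For $z\in W_+$, the point $\Phi(z,1)$ is the limit of the sequence $z_0:=z$, $z_{n+1}:=G(z_n,1)$.*

*Proof.* The relation $\preceq$ is transitive and closed. For $z\in W_+$ we have $\sum_nd(z_n,z_{n+1})\le\lambda f(z)$, so $z_n$ converges to some $z_\infty\preceq z$. If $f(z_\infty)>0$, then continuity gives $G(z_\infty,1)=z_\infty$, which is impossible. Hence $f(z_n)\to f(z_\infty)=0$.

Define $\Phi$ on $W\times[0,+\infty]$ by $\Phi(z,n+u):=G(z_n,u)$ and $\Phi(z,+\infty):=z_\infty$ for $z\in W_+$, and by $\Phi(z,\cdot):=z$ otherwise. It is continuous on $W_+\times[0,+\infty)$. For $z\in W_+$ and $s\in[n,+\infty]$ we have $\Phi(z,s)\preceq z_n$, so

$$d(\Phi(z,s),z_n)\le\lambda f(z_n).$$

Since $z_n$ depends continuously on $z$ and $f(z_n)\to0$, this inequality gives continuity at $(z,+\infty)$. Its case $n=0$ gives continuity at the points $(z,s)$ with $f(z)=0$. Finally, identify $[0,+\infty]$ with $[0,1]$. □

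**Theorem 2.** *Let $Z$ be a complete metric ANR and $f:Z\to\mathbb R$ a continuous function; let $0<\epsilon\le+\infty$ and $0<\mu<\lambda$. Suppose that each $z\in f^{-1}(0,\epsilon)$ is a $\mu$-descent point. Then there is a continuous map $\Phi:[f<\epsilon]\times[0,1]\to[f<\epsilon]$ with $\Phi(z,0)=z$, $f(\Phi(z,1))\le0$ and*

$$d(\Phi(z,u),z)\le\lambda\big[f(z)_+-f(\Phi(z,u))_+\big].$$

*In particular, $f$ has a continuous error bound with constant $\lambda$, and $[f\le0]$ is a strong deformation retract of $[f<\epsilon]$.*

*Proof.* Choose $\theta\in(0,1)$ with $\mu+\theta\le\lambda(1-\theta)$, and take $H$ from Theorem 1(*iii*) for $\Omega:=f^{-1}(0,\epsilon)$. Put

$$T(z):=\min\{r(z),1\}/(6L) \tag{9}$$

and $G(z,u):=H(z,uT(z))$. Lemma 2 applies to $f_+$ on $W:=[f<\epsilon]$, because the sets $\{w:w\preceq z\}$ are closed in $Z$. □

*Remark 1.* There is a version with an exponent $\beta>0$, corresponding to [20, Theorem 6]. Suppose that each $z\in f^{-1}(0,\epsilon)$ is a $\mu f(z)^{\beta-1}$-descent point of $f$. Replace $t$ by $t/(\beta f(z)^{\beta-1})$ in (3). Since $s\mapsto s^\beta$ is increasing and continuously differentiable near $f(z)$, we find that $z$ is a $(\mu/\beta)$-descent point of $(f_+)^\beta$. Theorem 2 then gives a continuous map $R:[f<\epsilon]\to[f\le0]$ with $d(R(z),z)\le(\lambda/\beta)[f(z)_+]^\beta$.

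The next result is local, and the solution it provides also depends continuously on a parameter.

**Theorem 3.** *Let $X$ and $P$ be complete metric ANRs, $U\subseteq X$ an open set and $0<\mu<\lambda$. Let $f:U\times P\to[0,+\infty)$ be continuous, with $|f(x,p)-f(x,p')|\le\ell\,d(p,p')$ for some constant $\ell>0$. Suppose that $x$ is a $\mu$-descent point of $f(\cdot,p)$ whenever $f(x,p)>0$. Then on*

$$W:=\{(x,p)\in U\times P:\lambda f(x,p)<d(x,X\setminus U)\}$$

*there is a continuous map $R:W\to U$ with*

$$f(R(x,p),p)=0,\qquad d(R(x,p),x)\le\lambda f(x,p).$$

*Proof.* Choose $\theta\in(0,1/2)$ with $\mu+\theta\le\lambda(1-2\theta)$, and let $M:=\ell L/\theta$. Give $Z:=X\times P$ the metric

$$d(x,x')+M\,d(p,p')+d(p,p')^{1/2},$$

which is complete and induces the product topology. Let $\Omega:=\{(x,p)\in U\times P:f(x,p)>0\}$.

Fix $(x,p)\in\Omega$, and let $H$ satisfy (3) for $f(\cdot,p)$ at $x$. The defect of the move from $(x',p')$ to $(H(x',t),p')$ exceeds the defect in (3) by at most $2\ell\,d(p,p')$, which is $o(d(p,p')^{1/2})$. So every point of $\Omega$ is a $\mu$-descent point of $f$.

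Now take $(H_1,H_2)$ from Theorem 1(*iii*) and $T$ from (9). For $z=(x,p)\in\Omega$ and $t=uT(z)$, put $G(z,u):=(H_1(z,t),p)$. Then $d(G(z,u),z)\le(\mu+\theta)t<r(z)$, so $G(z,u)\in\Omega$. Also $d(H_2(z,t),p)\le Lt/M$, and therefore

$$f(G(z,u))\le f(z)-(1-\theta)t+\ell Lt/M=f(z)-(1-2\theta)t.$$

Thus $G(z,u)\preceq z$ and $f(G(z,1))<f(z)$.

If $z=(x,p)\in W$ and $w=(x',p')\in U\times P$ satisfies $w\preceq z$, then

$$\lambda f(w)\le\lambda f(z)-d(x,x')<d(x',X\setminus U),$$

so $w\in W$. These points $w$ form a closed subset of the complete set $B(x,\lambda f(z))\times P\subseteq U\times P$. Hence Lemma 2 applies on $W$. Since $G$ does not change $p$, we have $\Phi(z,1)=(R(x,p),p)$ with $R$ as required. □

## 4. Continuous error bounds for differentiable functions

It is known that $|df|=\|f'\|$ for functions of class $C^1$ [6]. Theorem 1 determines the weak slope without this continuity. Recall that $f$ is *B-differentiable* at $x$ if

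$$f(x+v)=f(x)+f'(x;v)+o(\|v\|)$$

with $f'(x;\cdot)$ continuous and positively homogeneous. Fréchet differentiable functions have this property, as do locally Lipschitz, directionally differentiable functions on $\mathbb R^n$.

**Theorem 4.** *Let $U$ be an open subset of a Banach space $X$, and let $f:U\to\mathbb R$ be B-differentiable at every point. Then, for each $x\in U$,*

$$|df|(x)=\sup_{\delta>0}\ \inf_{y\in U,\ \|y-x\|<\delta}\big|d\,f'(y;\cdot)\big|(0).$$

*In particular, if $f$ is Fréchet differentiable on $U$, then $|df|$ is the l.s.c. envelope of $\|f'(\cdot)\|$.*

*Proof.* Fix $y\in U$ and $\mu>0$, and put $q:=f'(y;\cdot)$. We show that $y$ is a $\mu$-descent point of $f$ if and only if $|dq|(0)\ge\mu^{-1}$.

If $|dq|(0)\ge\mu^{-1}$, then $0$ is a $\mu$-descent point of $q$, by the last step in the proof of Theorem 1. This property is unaffected by adding a function which is $o(\|v\|)$. Hence $y$ is a $\mu$-descent point of $f$.

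Conversely, let $y$ be a $\mu$-descent point of $f$, and take $H$ as in (3) for a given $\theta$. Let $\gamma$ be a continuous map from a compact polyhedron to $X$, and let $T>0$. For small $\rho>0$,

$$D_\rho(s,t):=\rho^{-1}\big[H(y+\rho\gamma(s),\rho t)-y\big]$$

is a motion of $(\gamma,T)$ in $X$, bounded independently of $\rho$. As $\rho\to0$, the functions $\rho^{-1}[f(y+\rho\,\cdot)-f(y)]$ converge to $q$ uniformly on bounded sets. So the defect of $D_\rho$ with respect to $q$ is at most $\theta(\max\|\gamma\|+T)+o(1)$. Since $\theta$ is arbitrary, $q$ satisfies Theorem 1(*ii*) on $X$. Therefore $|dq|(0)\ge\mu^{-1}$.

By Theorem 1, the functions $|df|$ and $y\mapsto|d\,f'(y;\cdot)|(0)$ now have the same infimum on every open subset of $U$. As $|df|$ is l.s.c., the formula follows. The last assertion holds because the weak slope of a continuous linear functional is its norm. □

For a locally Lipschitz function, the Michel–Penot subdifferential $\partial^\diamond f(x)$ of [15] is the set with support function

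$$f^\diamond(x;h):=\sup_k\ \limsup_{t\to0^+}\frac{f(x+tk+th)-f(x+tk)}{t}.$$

It is contained in the Clarke subdifferential, and it reduces to the derivative wherever $f$ is Gâteaux differentiable. Like the derivative of Treiman [19], it only involves base points within $O(t)$ of $x$. Condition (3) follows the same idea. In finite dimensions $\partial^\diamond$ can replace the Clarke subdifferential in deformation arguments.

**Proposition 2.** *Let $f$ be locally Lipschitz on an open subset $\Omega$ of Euclidean space $\mathbb R^n$. If $\|\xi\|\ge\mu^{-1}$ for each $\xi\in\partial^\diamond f(x)$ and each $x\in\Omega$, then statements (i)–(iv) of Theorem 1 hold.*

*Proof.* Fix $x\in\Omega$ and $\theta>0$. By separation there is $h$ with $\|h\|\le\mu$ and $f^\diamond(x;h)\le-1$. Let $\ell$ be a Lipschitz constant of $f$ near $x$ and put $N:=(\ell\mu+1)/\theta$. Let $y$ be near $x$ and $t>0$ be small.

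If $\|y-x\|\ge Nt$, then $f(y+th)-f(y)+t\le(\ell\mu+1)t\le\theta\|y-x\|$. Otherwise $y=x+tk$ with $\|k\|\le N$. The quotients defining $f^\diamond$ are $2\ell$-Lipschitz in $k$, so by compactness they are at most $-1+\theta$ for all such $k$ once $t$ is small. Thus $H(y,t):=y+th$ satisfies (3). □

We turn to equations. Ekeland [8] proved local solvability for continuous, Gâteaux differentiable maps whose derivatives have uniformly bounded right inverses. Ekeland and Séré [9] obtained a continuous solution map under an additional condition comparing the derivatives at neighboring points. For Fréchet differentiable maps no such condition is needed.

**Theorem 5.** *Let $X$ and $Y$ be Banach spaces, $U\subseteq X$ an open set, $F:U\to Y$ a Fréchet differentiable map and $0<\mu<\lambda$. Suppose that for each $x\in U$ and $w\in Y$ there is $h\in X$ with $F'(x)h=w$ and $\|h\|\le\mu\|w\|$.*

(*i*) *On $W:=\{(x,y)\in U\times Y:\lambda\|F(x)-y\|<d(x,X\setminus U)\}$ there is a continuous map $R:W\to U$ with*

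$$F(R(x,y))=y,\qquad\|R(x,y)-x\|\le\lambda\|F(x)-y\|.$$

(*ii*) *If in addition each $F'(x)$ is injective, then $F$ is a local homeomorphism. If moreover $U=X$, then $F$ is a homeomorphism of $X$ onto $Y$.*

*Proof.* (*i*) Put $f(x,y):=\|F(x)-y\|$. Suppose that $F(x)\ne y$, and for $x'$ near $x$ let $v(x'):=(F(x')-y)/f(x',y)$. Choose $h$ with $F'(x)h=-v(x)$ and $\|h\|\le\mu$. Differentiability at $x$ gives

$$F(x'+th)=F(x')-tv(x)+o(\|x'-x\|+t).$$

Hence, for small $t\ge0$,

$$f(x'+th,y)\le f(x',y)-t+t\|v(x')-v(x)\|+o(\|x'-x\|+t).$$

Since $v$ is continuous, $x$ is a $\mu$-descent point of $f(\cdot,y)$. Apply Theorem 3 with $P=Y$.

(*ii*) By (*i*), $F$ is open, and it is onto when $U=X$. Since $\|F'(x)h\|\ge\|h\|/\mu$, every fiber of $F$ is discrete. Let $V$ be a connected open subset of $U$ with $V\times F(V)\subseteq W$. One may take a small open ball about any point, or $V=X$ when $U=X$. For $y\in F(V)$, the map $R(\cdot,y)$ sends $V$ continuously into the discrete set $F^{-1}(y)$, so it is constant on $V$. It fixes each point of $V\cap F^{-1}(y)$. Therefore $F$ is injective on $V$. □

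*Remark 2.* Without a bound on $F'(x)^{-1}$, local inversion of everywhere differentiable maps remains true in finite dimensions and fails in infinite dimensions; see Saint Raymond [17]. For $Y=\mathbb R$, part (*i*) gives continuous curves $t\mapsto R(x,F(x)-t)$ along which $F$ decreases at exactly unit rate. They depend continuously on $x$ and require no compactness, in contrast with the curves constructed in [7]. We do not claim that they are rectifiable.

## 5. Continuous error bounds for l.s.c. functions

Let $X\ne\{0\}$ be a Banach space. We say that $f$ *has convex models* if $f=g+\varphi$, where $\varphi$ is proper, l.s.c. and convex, $g:X\to\mathbb R$ is continuous, and for each $x\in\operatorname{dom}\varphi$ there is a continuous convex function $g_x:X\to\mathbb R$ with

$$g(y)=g_x(y)+o(\|y-x\|)\quad\text{as }y\to x.$$

No relation between the models at different points is required. This class contains all proper l.s.c. convex functions and all Fréchet differentiable functions. It also contains $\psi\circ F+\varphi$ when $F$ is a Fréchet differentiable map into a Banach space and $\psi$ is continuous and convex; here $g_x(y)=\psi(F(x)+F'(x)(y-x))$. Thus it includes the usual residuals of differentiable systems of equations and inequalities over a closed convex set.

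Put $f_x:=g_x+\varphi$. For $x\in\operatorname{dom}f$ we have $f^-(x;h)=f_x'(x;h)$, and the Fréchet subdifferential $\partial f(x)$ is the subdifferential of the convex function $f_x$ at $x$. Consequently

$$d(0,\partial f(x))=\sup_{\|h\|=1}[-f^-(x;h)]_+. \tag{10}$$

Indeed, the inequality $\ge$ is immediate. If the right side is a finite number $\sigma$, then $x$ minimizes $f_x+\sigma\|\cdot-x\|$, and the convex sum rule gives a subgradient of norm at most $\sigma$.

As in [6], we reduce the l.s.c. case to the continuous one by means of the epigraph. Give $X\times\mathbb R$ the norm $\max\{\|x\|,\mu|\tau|\}$, and let $Z:=\operatorname{epi}f$ and $j(x,\tau):=\tau$. The set $Z$ is closed and homeomorphic to the convex set $\operatorname{epi}\varphi$. It is therefore a complete metric ANR.

**Lemma 3.** *Let $f$ have convex models and let $z=(x,\tau)\in Z$. If $\tau>f(x)$, or if $d(0,\partial f(x))\ge\mu^{-1}$, then $z$ is a $\mu$-descent point of $j$ on $Z$.*

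*Proof.* Let $\theta>0$. We first find $a>0$ and $v=(v_1,-1)$ with $\|v\|\le\mu+\theta/2$ and $z+av\in\operatorname{epi}f_x$. If $\tau>f(x)$, take $v_1=0$ and $a=\tau-f(x)$. Otherwise (10) gives a unit vector $h$ with $f_x'(x;h)<-(\mu+\theta/2)^{-1}$, and we take $v_1=(\mu+\theta/2)h$ and $a$ small.

The homeomorphism $\Psi(y,s):=(y,\,s+g_x(y)-g(y))$ of $X\times\mathbb R$ maps $Z$ onto the convex set $\operatorname{epi}f_x$. Both $\Psi(w)$ and $\Psi^{-1}(w)$ equal $w+o(\|w-z\|)$ as $w\to z$. For $w\in Z$ and $0\le t\le a$, put

$$H(w,t):=\Psi^{-1}\Big(\big(1-\tfrac ta\big)\Psi(w)+\tfrac ta(z+av)\Big)\in Z.$$

Then $H$ is continuous, $H(w,0)=w$ and

$$H(w,t)=w+tv+o(\|w-z\|+t).$$

The defect is thus at most $\theta t/2+o(\|w-z\|+t)$, which gives (3). □

For convex functions, Wu and Ye [20, Theorems 7 and 8] characterized error bounds by subgradients and, in reflexive spaces, by directional derivatives. The equivalence of the first three statements below is a case of the slope characterization of Azé and Corvellec [2]. What is new is that they imply the fourth.

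**Theorem 6.** *Let $X$ be a Banach space and let $f$ have convex models; let $\mu>0$ and $0<\epsilon\le+\infty$. Then the following are equivalent:*

(*i*) *$\inf_{\|h\|=1}f^-(x;h)\le-\mu^{-1}$ for each $x\in f^{-1}(0,\epsilon)$.*

(*ii*) *$\|\xi\|\ge\mu^{-1}$ for each $\xi\in\partial f(x)$ and each $x\in f^{-1}(0,\epsilon)$.*

(*iii*) *$d(x,[f\le c])\le\mu[f(x)-c]$ whenever $0\le c<f(x)<\epsilon$.*

(*iv*) *For each $\lambda>\mu$ and $c\in[0,\epsilon)$ there is a map $\Phi:[f<\epsilon]\times[0,1]\to X$, continuous when $[f<\epsilon]$ carries the graph metric, such that $\Phi(x,0)=x$, $f(\Phi(x,1))\le c$ and*

$$\|\Phi(x,u)-x\|\le\lambda\big[(f(x)-c)_+-(f(\Phi(x,u))-c)_+\big].$$

*In particular, (i) implies that $f$ has a continuous error bound with any constant $\lambda>\mu$. If also $f$ is continuous relative to its domain, then $S$ is a strong deformation retract of $[f<\epsilon]$.*

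*Proof.* $(i)\Leftrightarrow(ii)$ follows from (10).

$(ii)\Rightarrow(iv)$: By Lemma 3, each $(x,\tau)\in Z$ with $c<\tau<\epsilon$ is a $\mu$-descent point of $j$. Apply Theorem 2 to $j-c$, with $\epsilon-c$ in place of $\epsilon$. Write the value of the resulting deformation at $((x,f(x)),u)$ as $(\Phi(x,u),\tau(x,u))$. Since $f(\Phi(x,u))\le\tau(x,u)$, the map $\Phi$ has all the required properties.

$(iv)\Rightarrow(iii)$: Take $u=1$ and let $\lambda$ decrease to $\mu$.

$(iii)\Rightarrow(i)$: Let $x\in f^{-1}(0,\epsilon)$ and $\lambda>\mu$. For small $t>0$ there is $y_t\ne x$ with $f(y_t)\le f(x)-t$ and $\|y_t-x\|\le\lambda t$. Put $h_t:=(y_t-x)/\|y_t-x\|$. By the convexity of $f_x$,

$$f^-(x;h_t)\le\frac{f_x(y_t)-f_x(x)}{\|y_t-x\|}\le-\lambda^{-1}+o(1)\quad\text{as }t\to0^+.$$

Since $\lambda>\mu$ is arbitrary, (*i*) follows.

The final assertions are the case $c=0$ of (*iv*). □

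Continuous error bounds lead to minimax theorems. The next result is classical when $g$ is of class $C^1$; see Ambrosetti and Rabinowitz [1] and Szulkin [18]. The case $k=1$ is the mountain pass theorem.

**Theorem 7.** *Let $X$ be a Banach space and let $f$ have convex models. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$, $k\ge1$, and let $\Gamma$ be the set of continuous extensions to $\mathbb B$ of a continuous map $\gamma_0:\partial\mathbb B\to X$. Suppose that*

$$\sup_{\partial\mathbb B}f\circ\gamma_0<c:=\inf_{\gamma\in\Gamma}\ \sup_{\mathbb B}f\circ\gamma<+\infty.$$

*Then there exist $x_n\in X$ and $\xi_n\in\partial f(x_n)$ with $f(x_n)\to c$ and $\|\xi_n\|\to0$. In particular, this holds for every Fréchet differentiable $f$, with $\xi_n=f'(x_n)$.*

*Proof.* Otherwise there exist $a,\mu>0$ such that $\sup f\circ\gamma_0\le c-a$, and $d(0,\partial f(x))\ge\mu^{-1}$ whenever $|f(x)-c|<a$. Lemma 3 and Theorem 2 give a continuous retraction $R$ of $\{z\in Z:j(z)<c+a\}$ onto $\{z\in Z:j(z)\le c-a\}$.

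Choose $\gamma\in\Gamma$ with $b:=\sup f\circ\gamma<c+a$, and define a continuous map $\tilde\gamma:\mathbb B\to Z$ by

$$\tilde\gamma(s):=\begin{cases}(\gamma(2s),\,b)&\text{if }|s|\le\frac12,\\[2pt]\big(\gamma_0(s/|s|),\ b+(2|s|-1)(c-a-b)\big)&\text{if }|s|\ge\frac12.\end{cases}$$

The retraction $R$ fixes $\tilde\gamma(s)$ when $|s|=1$. So the first component of $R\circ\tilde\gamma$ belongs to $\Gamma$, and $f\le c-a$ on its image. This contradicts the definition of $c$. □

Since the derivative may be discontinuous, Theorem 7 does not assert that a limit of the $x_n$ is a critical point.

We end with two examples. The first shows that these results cannot be obtained from a continuous pseudo-gradient field or from the Clarke subdifferential, even in the plane.

*Example 1.* In polar coordinates on $\mathbb R^2$, let

$$f=\rho\cos(\vartheta+\alpha(\rho)),\qquad\alpha(\rho):=2\rho\sin(1/\rho),$$

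with $f(0)=0$. Then $f(x)=x_1+O(\|x\|^2)$, so $f$ is differentiable everywhere and $\nabla f(0)=(1,0)$. Away from the origin, the polar components of $\nabla f$ are

$$(\cos\omega-\rho\alpha'(\rho)\sin\omega,\ -\sin\omega),\qquad\omega:=\vartheta+\alpha(\rho).$$

This is the image of a unit vector under a shear with $|\rho\alpha'(\rho)|\le4$. Hence $1/5\le\|\nabla f\|\le5$ everywhere, and Theorem 6 applies with $\mu=5$.

As $\rho\to0$, the quantity $\rho\alpha'(\rho)$ has both $2$ and $-2$ as limit points. Taking $\vartheta=\pi/4$ in the first case and $\vartheta=-\pi/4$ in the second, we obtain the limiting gradients $(0,-1)$ and $(0,1)$. So $0$ lies in the Clarke subdifferential at the origin, and no continuous vector field $v$ satisfies $\langle\nabla f,v\rangle\le-1$ near that point.

The ordinary error bound of [20, Theorem 4] uses only derivatives along rays. The second example shows that for continuous error bounds, Fréchet differentiability cannot be weakened to Gâteaux differentiability.

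*Example 2.* Let $X$ be the Hilbert space $\mathbb R\times L^2(\mathbb R)$ and $p:=(1,0)$. Fix a smooth compactly supported function $w$ with $\|w\|_2=1$ and $\|w'\|_2\le1$. For a number $\kappa>0$ to be chosen, put

$$u(\rho):=(0,\,w(\cdot+\kappa\log\rho)),\qquad\rho>0.$$

Then $u(\rho)$ is a unit vector orthogonal to $p$, $\rho\|u'(\rho)\|\le\kappa$, and $u(\rho)\to0$ weakly as $\rho\to0$. For $x\ne0$ write

$$\rho=\|x\|,\qquad\omega=x/\rho,\qquad a=\langle\omega,p\rangle,\qquad b=\langle\omega,u(\rho)\rangle.$$

With $\chi(b):=16b(1-2b)$, define

$$f(x):=1+\langle x,p\rangle+\rho\,\chi(b),\qquad f(0):=1.$$

As $x\to0$ along any line we have $b\to0$. So $f$ is Gâteaux differentiable at $0$ with gradient $p$. Elsewhere $f$ is of class $C^1$, and

$$\nabla f(x)=V+\chi'(b)\langle x,u'(\rho)\rangle\omega,\qquad V:=p+\chi'(b)u(\rho)+[\chi(b)-b\chi'(b)]\omega.$$

The gradient is bounded and $f$ is continuous, so $f$ is Lipschitz.

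The norm of $V$ is a continuous function of $(a,b)$ on the closed unit disc, independent of $\kappa$. Suppose that $V=0$. Then $\omega$ lies in the span of $p$ and $u(\rho)$, so $a^2+b^2=1$, and comparing components gives $b=a\chi'(b)$. Moreover $0=\langle V,\omega\rangle=a+\chi(b)$, whence

$$(1-4b)^2=1-\chi(b)/2\in[1/2,\,3/2].$$

This yields $|\chi'(b)|>11$, $|b|<0.6$ and $|a|>0.8$, contradicting $b=a\chi'(b)$. By compactness, $\|V\|\ge2\sigma$ for some $\sigma\in(0,1)$. Since $|\chi'|\le80$ on $[-1,1]$, the choice $\kappa:=\sigma/80$ gives $\|\nabla f\|\ge\sigma$ on all of $X$. By [20, Theorem 4], $f$ has a global error bound.

On the other hand, $f\ge1$ at the origin and wherever $b=1/4$, because $\chi(1/4)=2$. The set $S$ contains $-p$, where $b=0$, and $u(1)$, where $b=1$. Thus $S$ is disconnected, and there is no continuous retraction of $X$ onto $S$. So for $\epsilon=+\infty$ there is no continuous error bound with any constant.

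Furthermore, every path from $-p$ to $u(1)$ reaches the level $1$, although $\|\nabla f\|\ge\sigma$. Hence Theorems 6 and 7 both fail for Lipschitz Gâteaux differentiable functions. In view of Theorem 2, Proposition 2 does not extend to Hilbert spaces either.
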